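# Fixed-order method to provide exponential convergence of LTI plant parameter estimates from one transient under disturbances with an unknown number of harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with identification of a stable linear time-invariant (LTI) plant of known order $n$ with an unknown initial state and a bounded output disturbance. The input is the sum of a decaying signal and an almost periodic one, and only the transient has to be exciting. For a minimal plant, one step is enough. A hybrid identifier with $O(n^2)$ states, random timers and no disturbance model is proposed. For almost all values of its memory factors, the following holds with probability one: 1) if the disturbance is within a sufficiently small $\varepsilon$ of an almost periodic signal of any amplitude and spectrum, the ultimate parameter error is $O(\varepsilon)$; 2) if the disturbance and the steady-state input are finite sums of harmonics of unknown number, and the input transient decays exponentially, the error converges to zero exponentially; 3) without a disturbance, the rate is adjustable. A second law, which stores the whole record, keeps the rate adjustable under periodic and multiharmonic disturbances. For small $\varepsilon$ its ultimate bound is optimal up to a factor independent of the input. The excitation condition is shown to be necessary.

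## Introduction

Classical adaptation laws converge exponentially when the regressor is persistently exciting (PE). A plant that moves to a new setpoint and stays there does not provide such a regressor. Concurrent learning [2] and integral memory [3] replace PE with initial excitation (IE), which concerns one finite interval.

Glushchenko, Petrov and Lastochkin [1] combined a memory filter with weight $e^{-\beta t}$ and recursive least squares. Under IE, their Theorem 1 gives exponential convergence with an adjustable rate. The limit error is zero if the disturbance and the initial-condition term are absent. Otherwise only a ball is guaranteed, with radius proportional to their amplitude. Later IE estimators [4–6] improve the transient, but their robustness results are also error bounds.

Two groups of methods reduce this residual error. The first one uses averaging, instrumental variables or annihilators [7–9]. It needs averaging or independence conditions on the disturbance, and excitation that continues in time. The second one absorbs the disturbance into an enlarged model [10, 11], whose order grows with the number of harmonics. In output regulation, that number can itself be estimated [12].

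Here a different source of information is used. After the transient, the record says little about the plant, but it still shows the disturbance. We use this part of the record to compute what the disturbance contributed to the memory filter *during* the transient, and we subtract that contribution. This gives three results for inputs with an almost periodic steady state and an exciting transient.

- Theorem 1 replaces the disturbance amplitude in the bound of [1] with the distance from the disturbance to the almost periodic signals, provided that this distance is small. The initial state causes no residual error. For multiharmonic steady states and exponentially decaying transients, the error tends to zero exponentially. The identifier order does not depend on the number of harmonics, and the disturbance may be fully correlated with the input and the regressor. The result holds almost surely, for almost all memory factors.
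- Theorem 2 allows growing memory. It gives explicit constants and an adjustable rate, and covers some disturbances that are not almost periodic. Its first part holds for any bounded input.
- Theorem 3 shows that the excitation condition is necessary and that the bound of Theorem 2 has the right order.

Several tools are borrowed. Searching a record for a repetition is the method of analogues of Lorenz [13]. The frequency estimate (9) is the reassignment rule of time-frequency analysis [14, 15]. The nested projections (11) follow Lepski's principle [16]. The commutation argument in Theorem 2 comes from adaptive filtering [17, 18], and data-driven prefilters were applied to identification with random inputs in [19].

## Problem statement

Consider the plant

$$\dot x=Ax+Bu,\quad x(0)=x_0,\qquad y=C^Tx+w, \tag{1}$$

where $A\in R^{n\times n}$ is Hurwitz, and the scalar signals $u$ and $w$ are bounded and piecewise continuous. Its transfer function is $Z(s)/R(s)$, with $R=\det(sI-A)$ and $\deg Z\le m<n$. Only $n$, $m$, $u$ and $y$ are known.

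Choose a monic Hurwitz polynomial $\Lambda$ of degree $n$. Using filters with zero initial state, form the regressor of [1]:

$$\omega=\mathrm{col}\Big(\frac{s^m}{\Lambda}u,\dots,\frac{1}{\Lambda}u,\;-\frac{s^{n-1}}{\Lambda}y,\dots,-\frac1\Lambda y\Big). \tag{2}$$

The unknown vector $\theta$ lists the coefficients of $Z$ and $R-\Lambda$, so that

$$\Lambda\,\theta^T\omega=Zu-(R-\Lambda)y. \tag{3}$$

Polynomials act on signals as differential operators, in the sense of distributions on $t>0$. Let $v(t)\in R^n$ be a basis of solutions of $\Lambda v=0$. Put $p=2n+m+1$, $\varphi=\mathrm{col}(\omega,v)\in R^p$ and $\zeta=\mathrm{col}(\varphi,y)$. The matrix $\Pi=[I\;\;0]$ selects the first $n+m+1$ of $p$ coordinates.

Norms are Euclidean or Frobenius. For a proper stable filter $F$, we write $F*f$ for the convolution on the whole time axis, and $\|F\|_1$ for the total variation of the impulse response. Let

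$$\gamma=\|R/\Lambda\|_1,\qquad \gamma_1=\|\mathrm{col}(s^{n-1},\dots,1)/\Lambda\|_1,\qquad \gamma_2=\|\Lambda/R\|_1 .$$

*Definition 1*: A number $\tau$ is a $\delta$-almost period of $f$ if $\sup_t\|f(t+\tau)-f(t)\|\le\delta$. A continuous function $f$ on the real line is almost periodic ($f\in AP$) if, for every $\delta>0$, there is $\ell$ such that every interval of length $\ell$ contains a $\delta$-almost period. A finite sum of a constant and sinusoids is called *multiharmonic*.

By Bohr's theorem [20], the almost periodic functions are exactly the uniform limits of multiharmonic ones. So they are bounded and uniformly continuous, and sums, finite tuples and stable convolutions of them are almost periodic.

*Assumption 1*: $u=u_0+u_*$, where $u_*\in AP$ and $u_0(t)\to0$. Neither part is known.

Put $y_*=(Z/R)*u_*$ and $y_0=C^Tx-y_*$. Then $Ry_0=Zu_0$ and $y_0\to0$. Let $\omega_0$ be the regressor (2) built from $(u_0,y_0)$, and let $\varphi_0=\mathrm{col}(\omega_0,v)$.

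*Definition 2*: A signal $f$ is initially exciting ($f\in$ IE) if $\int_0^{T_e}ff^Tdt>0$ for some $T_e$. The *transient excitation* (TE) condition is $\varphi_0\in$ IE. Its degree is

$$\alpha=\min_{\|\Pi\xi\|=1}\ \sup_{t\ge0}|\xi^T\varphi_0(t)|. \tag{4}$$

The components of $v$ are linearly independent. Hence the minimum is attained, and TE is equivalent to $\alpha>0$.

*Proposition 1.* Let Assumption 1 hold and let $R$, $Z$ be coprime. Then TE holds unless $u_0$ is annihilated on $t>0$ by a nonzero polynomial of degree at most $n+m$. In particular, it holds for every $x_0$ if $u$ has a jump at some $t>0$.

The disturbance is split as

$$w(t)=g(t)+r(t)\ \ (t\ge0),\qquad |r|\le\varepsilon, \tag{5}$$

where $g$ is bounded and piecewise continuous on the whole axis, and $r=0$ for $t<0$. The identifier knows neither this split nor $\varepsilon$. By Lemma 1 of the Appendix, each split gives a regression

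$$y=\Theta^T\varphi+d,\qquad \Pi\Theta=\theta,\qquad d=(R/\Lambda)*(g+r). \tag{6}$$

The aim is an estimate $\hat\theta$ whose error $\tilde\theta=\hat\theta-\theta$ is ultimately determined by $\varepsilon$ and not by $g$.

## Main results

Both laws below have the form

$$\dot{\hat\theta}=-\lambda(\hat\theta-\theta_c),\qquad\lambda>0, \tag{7}$$

where $\theta_c$ is piecewise constant and initially zero.

Choose memory factors $\beta_1,\dots,\beta_p>0$. Put $\chi(t)=\mathrm{col}(e^{-\beta_1t},\dots,e^{-\beta_pt})$ and $\bar\chi=\int_0^\infty\|\chi\|dt$, and introduce the filter

$$\dot W=\chi(t)\zeta^T(t),\qquad W(0)=0. \tag{8}$$

The matrix $W(\infty)$ contains the unwanted term $Q=\int_0^\infty\chi\zeta_*^Tdt$, where $\zeta_*$ is the steady-state part of $\zeta$ caused by $u_*$ and $g$. Two channels estimate $Q$ in parallel. We write $\mathrm{Pr}(X;P,\varrho)$ for the projection of a matrix $X$ onto the closed ball with center $P$ and radius $\varrho$.

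**The first channel** searches for an almost period. It works in consecutive rounds $k=1,2,\dots$, and round $k$ consists of $k$ trials. A *random wait* in round $k$ is uniform on $[0,k]$ and independent of everything else. A trial has two steps.

1) Make a random wait and call the current time $\tau$. During $[\tau,2\tau]$ compute $V=\int_0^\tau\chi(\sigma)\zeta^T(\tau+\sigma)d\sigma$.

2) Repeat the following test $k$ times: make a random wait, store $\zeta(\sigma)$ at the current time $\sigma$, wait for $\tau$, and compute $\|\zeta(\sigma+\tau)-\zeta(\sigma)\|$. The largest result is the score of the trial.

The round returns the least score $S_k$ and the matrix $V_k$ of the corresponding trial.

**The second channel** processes one narrow frequency band at a time. It works on the stages $[T,2T]$, $T=1,2,4,\dots$. A stage runs through the levels $N=\bar N,\bar N-1,\dots,1$, where $\bar N=\lfloor T^{1/10}\rfloor$.

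At level $N$, the segment $[-N,N]$ is divided into $2N^2$ intervals $I$ of length $1/N$. Each of them receives its own time slot $[t_I-L,t_I+L]$, where $L=T/(8N^4)$. The slots fit into the stage because $\sum_NT/(2N^2)<T$. In each slot compute

$$\begin{gathered}h(\sigma)=\frac{e^{-\sigma^2/(2L)}}{2\pi}\int_Ie^{-i\nu\sigma}d\nu,\qquad F=\int_{-L}^Lh(\sigma)\zeta(t_I+\sigma)d\sigma,\\ G=-\int_{-L}^L\dot h(\sigma)\zeta(t_I+\sigma)d\sigma,\qquad \hat\nu=\frac{\mathrm{Im}(\bar F^TG)}{\|F\|^2},\end{gathered} \tag{9}$$

with $\hat\nu=0$ if $F=0$. Accumulate

$$Q_N=\mathrm{Re}\sum_Ie^{-i\hat\nu t_I}\psi(\hat\nu)F^T,\qquad \psi(\nu)=\mathrm{col}\Big(\frac1{\beta_1-i\nu},\dots,\frac1{\beta_p-i\nu}\Big). \tag{10}$$

The levels are merged as they are completed:

$$P_{\bar N}=Q_{\bar N},\qquad P_N=\mathrm{Pr}(Q_N;P_{N+1},2\varrho_{N+1}),\qquad \varrho_N=e^{-T/N^5}. \tag{11}$$

At time $2T$, let $k$ be the last completed round of the first channel, and set

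$$\hat Q=\mathrm{Pr}\big(P_1;V_k,\bar\chi(2S_k+1/k)\big),\qquad [\Omega\;\;\Upsilon]=W(2T)-\hat Q,\qquad \theta_c=\Pi\Omega^{-1}\Upsilon, \tag{12}$$

where $\Omega\in R^{p\times p}$. The update is skipped if no round has been completed or $\Omega$ is singular.

*Remark 1*: The loop (7)–(12) stores six $p\times(p+1)$ matrices and $O(p)$ further numbers, including a fixed number of timers and counters. It has no delay line and keeps no list of frequencies.

*Theorem 1.* Let Assumption 1 and TE hold. For Lebesgue-almost every $(\beta_1,\dots,\beta_p)$ there are $\varepsilon_0>0$ and $M$ with the following property. For each disturbance, with probability one, the loop (7)–(12) ensures that:

1) if (5) holds with $g\in AP$ and $\varepsilon\le\varepsilon_0$, then $\tilde\theta$ is bounded and
$$\limsup_{t\to\infty}\|\tilde\theta(t)\|\le M\varepsilon. \tag{13}$$
For $\varepsilon>0$, the distance from $\tilde\theta$ to the ball of radius $2M\varepsilon$ about zero is $O(e^{-\lambda t})$;

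2) if $w$ and $u_*$ are multiharmonic and $u_0$ decays exponentially, then $\tilde\theta=O(e^{-\kappa t})$ for some $\kappa>0$;

3) if $w=0$, then $\tilde\theta=O(e^{-\lambda t})$.

For a given plant, input and initial state, neither $\varepsilon_0$, $M$ nor the exceptional set of memory factors depends on $w$.

The rate $\kappa$ depends on the spectrum. It becomes adjustable if the record is stored. Let $\mathcal D_k$ be the set of operators

$$Df(t)=f(t)-\sum_j\mu_jf(t+\tau_j),\qquad \sum_j|\mu_j|\le2,\qquad \sqrt k\le\tau_j\le k/4,$$

where the sum is finite and may be empty. Let $\bar d$ be a known bound on $|d|$; the value $\bar d=\infty$ is allowed. At time $k=1,2,\dots$, choose $(\Theta_k,D_k)$ that solves, to within $e^{-k^2}$, the problem

$$\inf_{\Theta',\,D\in\mathcal D_k}\ \sup_{[0,3k/4]}|D(y-\Theta'^T\varphi)|\quad\text{subject to}\quad \sup_{[0,k]}|y-\Theta'^T\varphi|\le\bar d. \tag{14}$$

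If some $\Theta'$ fits the record on $[0,k]$ exactly, it is chosen, with the identity as $D_k$. Put $\theta_c=\Pi\Theta_k$ on $[k,k+1)$, and define

$$\delta_k(f)=\inf_{D\in\mathcal D_k}\sup_{t}\|Df(t)\|,\qquad \alpha_k=\inf_{D,D'\in\mathcal D_k,\ \|\Pi\xi\|=1}\ \sup_{[0,k/2]}|DD'\xi^T\varphi|.$$

*Theorem 2.* Let $|d|\le\bar d$ for $t\ge0$ in (6). The loop (7), (14) has the following properties.

1) For any bounded input and every $k$,
$$\alpha_k\|\Pi\Theta_k-\theta\|\le6\delta_k(d)+3e^{-k^2}. \tag{15}$$
If $\varphi\in$ IE and $k\ge T_e$, then also $\|\Pi\Theta_k-\theta\|\le2\bar d/\bar\alpha$, where $\bar\alpha=\min_{\|\Pi\xi\|=1}\sup_{[0,T_e]}|\xi^T\varphi|$. If in addition $d=0$, then $\Pi\Theta_k=\theta$.

2) Let Assumption 1 and TE hold, $\varepsilon<\alpha/(54\gamma_1)$ and $\delta_k(\mathrm{col}(u_*,g))\to0$. The last condition holds for every $g\in AP$. Then, for all large $k$,
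$$\|\Pi\Theta_k-\theta\|\le\frac{108\gamma\varepsilon+36\gamma\delta_k(g)+18e^{-k^2}}{\alpha}. \tag{16}$$

3) If, in part 2, $g$ is continuous and periodic, or multiharmonic, then
$$\|\tilde\theta(t)\|\le108\gamma\varepsilon/\alpha+O(e^{-\lambda t}).$$

*Remark 2*: The assertions of part 1 under IE use only the regression. They also hold with $\varphi=\omega$, $\Pi=I$ and the initial-condition term included in $d$, which is the setting of [1].

*Remark 3*: Part 2 goes beyond almost periodicity. Take $u_*$ constant and $g(t)=\prod_{j\ge1}\cos(2\pi2^{-j^2}t)$. A shift by $2^{j^2}$ changes $g$ by at most $2\pi\sum_{l>j}2^{j^2-l^2}$. For large $k$ the segment $[\sqrt k,k/4]$ contains such a shift, so $\delta_k(\mathrm{col}(u_*,g))\to0$. However, $g$ is the Fourier transform of a non-atomic probability measure. By Wiener's theorem its mean square is zero, which is impossible for a nonzero almost periodic function.

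The last theorem applies to every identifier.

*Theorem 3.* Let Assumption 1 hold, and let $(u,y)$ be the record of the plant $\theta$ with $w=0$.

1) If TE fails, the same record is produced by a stable plant $\theta'\ne\theta$ with an almost periodic disturbance. This disturbance is multiharmonic if $u_*$ is.

2) If TE holds and $\varepsilon>0$ is small enough, the same record is produced by a stable plant $\theta'$ with a disturbance within $\varepsilon$ of $AP$, where $\|\theta'-\theta\|=\varepsilon/(2\gamma_2\alpha)$. So any estimate has an error of at least $\varepsilon/(4\gamma_2\alpha)$ for one of the two plants.

3) On any finite interval, the plant $\theta'$ of part 2 produces the same record with a continuous periodic disturbance whose bound does not depend on the interval.

The ultimate bound of Theorem 2 exceeds this lower bound by the factor $432\gamma\gamma_2$, which does not depend on $u$, $x_0$ or $w$. All proofs are given in the Appendix.

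## On practical implementation

Recording should begin before the setpoint is changed. For example, for the plant $(4s+1)/(s^2+s+4)$ studied in [1], a step at any positive time gives TE by Proposition 1. An input that is constant over the whole record does not give TE.

The results describe attainable accuracy, and no numerical performance is claimed. Each trial of the first channel at least triples the elapsed time, so this channel is very slow. The constants in the $O(\cdot)$ terms depend on the disturbance and, in Theorem 1, on the random waits. By part 3 of Theorem 3, no identifier has a settling time that is uniform over bounded periodic disturbances. Problem (14) is convex in $\Theta'$ and in $D$ separately, but not jointly.

## Conclusion

For inputs with an almost periodic steady state and an exciting transient, the residual error of IE identification need not be proportional to the disturbance amplitude. A randomized identifier of fixed order with generic memory factors makes it proportional to the distance from the disturbance to $AP$, when that distance is small. The same identifier converges exponentially for multiharmonic steady states and exponentially decaying transients. Whether a fixed-order identifier can also make this rate adjustable is left open.

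**APPENDIX**

**Proposition 1 proof.** Suppose $\xi^T\varphi_0\equiv0$ with $\xi\neq0$. Then $\Pi\xi\ne0$. Applying $\Lambda$ gives $Z_1u_0=R_1y_0$, where $\deg Z_1\le m$, $\deg R_1<n$ and $(Z_1,R_1)\ne0$. Hence $(RZ_1-R_1Z)u_0=0$. This polynomial is nonzero: otherwise $R$ divides $R_1$, so $R_1=0$ and $Z_1=0$. A solution of such an equation coincides almost everywhere with a smooth function, so it has no jump. ∎

*Lemma 1.* For each split (5) there is a constant matrix $K$ such that $\zeta=\zeta_0+\zeta_*+\zeta_r$, where

$$\zeta_0=\mathrm{col}(\omega_0+Kv,\,v,\,y_0),\quad \zeta_*=\mathrm{col}(\omega_*,\,0,\,y_*+g),\quad \zeta_r=\mathrm{col}(\omega_r,\,0,\,r). \tag{A.1}$$

Here $\omega_*$ is a stable convolution of $(u_*,g)$, and $\|\omega_r\|\le\gamma_1\varepsilon$. Moreover, (6) holds with some $\Theta=\mathrm{col}(\theta,c)$, and $[-\Theta^T\;\;1]\zeta_0=0$.

*Proof.* Let $\omega_*$ and $\omega_r$ be the convolutions of the filters (2) with $(u_*,y_*+g)$ and $(0,r)$ respectively. A zero-state response differs from the convolution by a solution of $\Lambda f=0$, which gives $K$.

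By (3), the continuous function $y_0-\theta^T\omega_0$ is annihilated by $\Lambda$, so it equals $c_0^Tv$. The choice $c=c_0-K^T\theta$ gives the last assertion. Also $y_*+g-\theta^T\omega_*=(R/\Lambda)*g$ and $r-\theta^T\omega_r=(R/\Lambda)*r$. Adding the three identities gives (6). Decay of $u_0$ was not used, so with $u_*=0$ equation (6) holds for any bounded input. ∎

*Lemma 2.* a) Let $\mathcal T$ be the set of $\delta$-almost periods of an almost periodic function. There is $q>0$ such that every translate of $\mathcal T$ occupies at least the fraction $q$ of every sufficiently long interval.

b) For each finite set of frequencies there is such a set $\mathcal T$ with the following property. Every multiharmonic $f$ of a given dimension with these frequencies satisfies $\|f(t)\|\ge\frac12\sup\|f\|$ on some translate of $\mathcal T$.

*Proof.* a) Take $\ell$ from Definition 1 for $\delta/2$. By uniform continuity, there is $a\in(0,\ell]$ such that $[-a,a]$ consists of $\delta/2$-almost periods. So every interval of length $3\ell$ contains a subinterval of $\mathcal T$ of length $2a$, and $q=a/(3\ell)$ works.

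b) Write $f=\sum_la_le^{i\nu_lt}$. By equivalence of norms, $\sum\|a_l\|\le c_1\sup\|f\|$ with $c_1$ independent of $f$. Let $\mathcal T$ be the set of $1/(4c_1)$-almost periods of $\mathrm{col}(e^{i\nu_lt})$. A shift from $\mathcal T$ changes $f$ by at most $\frac14\sup\|f\|$. Translate $\mathcal T$ by a point where $\|f\|\ge\frac34\sup\|f\|$. ∎

**Theorem 1 proof.** Fix a split with $g\in AP$; in parts 2 and 3 take $r=0$. Then $\zeta_*\in AP$, $\zeta_0\to0$ and $\|\zeta_r\|\le\varepsilon_1:=(1+\gamma_1)\varepsilon$.

*Step 1: the first channel.* A trial with lag $\tau$ ends no earlier than $3\tau$, and the first lag is positive almost surely. So the starting time of round $k$ grows at least geometrically. Let $z_k$ be the supremum of $\|\zeta_0\|$ after that time; then $z_k\to0$.

Put $f_\tau=\zeta_*(\cdot+\tau)-\zeta_*$ and $\rho(\tau)=\sup\|f_\tau\|$. The result of a test at time $\sigma$ differs from $\|f_\tau(\sigma)\|$ by at most $2\varepsilon_1+2z_k$.

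Fix $\delta>0$ and let $\mathcal T=\{\tau:\rho(\tau)\le\delta\}$. By Lemma 2a, for large $k$ each lag falls in $\mathcal T$ with conditional probability at least $q$. Given $\tau$, take $\sigma_0$ with $\|f_\tau(\sigma_0)\|\ge\rho(\tau)-\delta$. Then $\|f_\tau\|\ge\rho(\tau)-3\delta$ on $\sigma_0+\mathcal T$. So each test time satisfies this inequality with conditional probability at least $q$.

Consequently, except with probability $(k+1)(1-q)^k$, round $k$ has a lag in $\mathcal T$ and every trial has such a test time. By the Borel–Cantelli lemma this holds almost surely for all large $k$. The selected lag $\tau_k$ then satisfies

$$\rho(\tau_k)-3\delta-2\varepsilon_1-2z_k\le S_k\le\delta+2\varepsilon_1+2z_k .$$

From the definition of $V_k$,

$$\|V_k-Q\|\le\bar\chi\big(\rho(\tau_k)+\varepsilon_1+z_k\big)+\sup\|\zeta_*\|\int_{\tau_k}^\infty\|\chi\|dt. \tag{A.2}$$

Let $\delta\to0$ along a sequence. Almost surely, $\limsup S_k\le2\varepsilon_1$ and $\limsup\|V_k-Q\|\le5\bar\chi\varepsilon_1$. Whatever the second channel returns, (12) therefore gives

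$$\limsup_{T\to\infty}\|\hat Q-Q\|\le9\bar\chi\varepsilon_1. \tag{A.3}$$

Under the conditions of part 2, all $f_\tau$ are multiharmonic with frequencies in one finite set. The same probabilistic argument with Lemma 2b gives $\rho(\tau_k)\le2S_k+4z_k$ for all large $k$. Both $z_k$ and the integral in (A.2) are now $o(1/k)$. Hence $Q$ eventually lies in the ball used in (12). Projection onto a ball does not increase the distance to any of its points, so for large $T$

$$\|\hat Q-Q\|\le\|P_1-Q\|. \tag{A.4}$$

*Step 2: the second channel under the conditions of part 2.* Write $\zeta_*=\sum_la_le^{i\nu_lt}$ with distinct $\nu_l$; one zero term is kept if $\zeta_*=0$. Then $Q=\sum_l\psi(\nu_l)a_l^T$. Let $\Delta\in(0,1]$ be a lower bound on the gaps between the frequencies. Consider levels with $N>3/\Delta$ and $N\ge1+\max|\nu_l|$. In this step, $c_2>0$ and the implied constants do not depend on $T$, $N$ or $I$.

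The Gaussian integral gives

$$H_I(\nu):=\int_{-\infty}^\infty h(\sigma)e^{i\nu\sigma}d\sigma=\sqrt{\frac L{2\pi}}\int_Ie^{-L(\nu-\nu')^2/2}d\nu' .$$

Therefore

$$0\le H_I(\nu)\le e^{-L\,\mathrm{dist}(\nu,I)^2/2},\qquad \sum_IH_I(\nu_l)=1+O(e^{-L/2}). \tag{A.5}$$

The kernel $-\dot h$ has the transform $i\nu H_I(\nu)$. Both $|h|$ and $|\dot h|$ are at most $(N+|\sigma|/L)e^{-\sigma^2/(2L)}$. Their integrals are thus $O(T)$ over the whole axis and $O(Ne^{-L/2})$ over $|\sigma|>L$. On the stage, $\zeta_0$ is exponentially small in $T$, and $T\ge L$.

At most one frequency lies within $\Delta/3$ of $I$. Let $\nu_l$ be a frequency nearest to $I$. By (A.5), all the others have $H_I\le e^{-L\Delta^2/18}$. Put $b=H_I(\nu_l)e^{i\nu_lt_I}a_l$. The estimates above yield

$$F=b+O(Te^{-c_2L}),\qquad G=i\nu_lb+O(Te^{-c_2L}).$$

By (9) and the Cauchy–Schwarz inequality,

$$\|F\|\,|\hat\nu-\nu_l|\le\|G-i\nu_lF\|=O(Te^{-c_2L}). \tag{A.6}$$

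This bound needs no lower bound on $\|F\|$. The function $\nu\mapsto e^{-i\nu t_I}\psi(\nu)$ is bounded and has Lipschitz constant $O(T)$. So the term of (10) that belongs to $I$ equals

$$H_I(\nu_l)\psi(\nu_l)a_l^T+O(T^2e^{-c_2L})=\sum_jH_I(\nu_j)\psi(\nu_j)a_j^T+O(T^2e^{-c_2L}).$$

Sum over the $2N^2$ intervals and use (A.5). Since $Q$ is real,

$$\|Q_N-Q\|=O\big(T^3e^{-c_2T/(8N^4)}\big). \tag{A.7}$$

Fix a level $N_1\ge16/c_2$ that satisfies the two conditions above. For $N_1\le N\le\bar N$, the right side of (A.7) divided by $\varrho_N$ is $O(T^3e^{-c_2T^{3/5}/16})$. Thus, for large $T$, we have $\|Q_N-Q\|\le\varrho_N$ at all these levels.

The radius $\varrho_N$ increases with $N$, so downward induction in (11) gives $P_N=Q_N$ for $N\ge N_1$. Each remaining level moves the result by at most $2\varrho_{N_1}$. Hence

$$\|P_1-Q\|\le2N_1e^{-T/N_1^5}. \tag{A.8}$$

*Step 3: the choice of memory factors.* By TE and injectivity of the Laplace transform, the transforms of the $p$ components of $\varphi_0$ are linearly independent on $(0,\infty)$. So their evaluation matrix

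$$\Omega_0=\int_0^\infty\chi\varphi_0^Tdt$$

is nonsingular for some $(\beta_1,\dots,\beta_p)$. Its determinant is real-analytic on $(0,\infty)^p$, and hence nonzero almost everywhere. Fix such memory factors and put

$$\varpi=\|\Pi\Omega_0^{-1}\|,\qquad \varepsilon_0=\frac1{20\varpi\bar\chi(1+\gamma_1)},\qquad M=\frac{1+\|\theta\|}{\varepsilon_0}.$$

These quantities do not involve $w$.

*Step 4: the parameter error.* Define an invertible matrix $J$ by $J\,\mathrm{col}(\xi_1,\xi_2)=\mathrm{col}(\xi_1,\xi_2+K^T\xi_1)$, so that $\Pi J=\Pi$. By Lemma 1, $\int_0^\infty\chi\zeta_0^Tdt=[\Omega_0J\;\;\Omega_0J\Theta]$. Therefore

$$[\Omega\;\;\Upsilon]=[\Omega_0J\;\;\Omega_0J\Theta]+E,\qquad E=Q-\hat Q+\int_0^\infty\chi\zeta_r^Tdt-\int_{2T}^\infty\chi\zeta^Tdt .$$

By (A.3), $\limsup\|E\|\le10\bar\chi\varepsilon_1$.

Split $E=[E_\omega\;E_v\;E_y]$ according to the components of $\zeta$. The $v$-components of $\zeta_*$ and $\zeta_r$ are zero. Since $v$ decays exponentially, the $v$-columns of $V_k$ tend to zero. The same is true of $Q_N$, uniformly in $N$ and for any disturbance, because (10) has $O(T)$ terms with kernels of integral $O(T)$. A projection onto a ball is a convex combination of the point and the center. Thus $E_v\to0$.

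Put $\Omega_1=\Omega_0J+[0\;\;E_v]$. Then $\Omega=\Omega_1+E_\omega\Pi$ and $\Pi\Omega_1^{-1}\to\Pi\Omega_0^{-1}$. For $\varepsilon\le\varepsilon_0$ we get $\limsup\|\Pi\Omega_1^{-1}E_\omega\|\le1/2$. So, for large $T$,

$$\det\Omega=\det\Omega_1\,\det(I+\Pi\Omega_1^{-1}E_\omega)\ne0.$$

Multiply $\Omega(\Omega^{-1}\Upsilon-\Theta)=\Upsilon-\Omega\Theta$ by $\Pi\Omega_1^{-1}$ to obtain

$$(I+\Pi\Omega_1^{-1}E_\omega)(\theta_c-\theta)=\Pi\Omega_1^{-1}(E_y-E_\omega\theta-E_vc). \tag{A.9}$$

It follows that $\limsup\|\theta_c-\theta\|\le M\varepsilon$. Only finitely many updates occur on a bounded interval, and (7) is a stable filter with unit gain and rate $\lambda$. This proves part 1.

In part 2, (A.4) and (A.8) show that $E$ is exponentially small in $T$. By (A.9), so is $\theta_c-\theta$ on $[2T,4T)$. Equation (7) then gives part 2.

In part 3, $\zeta^T(t)\,\mathrm{col}(-\Theta,1)=0$ for all $t$. The matrices $W$, $V_k$ and $Q_N$ annihilate the same vector, and so do their convex combinations. Hence $\Upsilon=\Omega\Theta$. As $\Omega$ is eventually nonsingular, $\theta_c=\theta$ after a finite time. ∎

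**Theorem 2 proof.** The operators in $\mathcal D_k$ commute with each other and with convolutions. Their gain in the supremum norm is at most 3.

*Part 1.* The vector $\Theta$ is feasible in (14). So $f=D_k(y-\Theta_k^T\varphi)$ satisfies $|f|\le\delta_k(d)+e^{-k^2}$ on $[0,3k/4]$. With $\xi=\Theta-\Theta_k$ and any $D\in\mathcal D_k$,

$$DD_k\xi^T\varphi=Df-D_kDd .$$

On $[0,k/2]$ the right side is at most $3\delta_k(d)+3e^{-k^2}+3\sup|Dd|$ in modulus. The infimum over $D$ gives (15).

The constraint in (14) gives $|\xi^T\varphi|\le2\bar d$ on $[0,k]$. If $d=0$, an exact fit is chosen and $\xi^T\varphi=0$ there. This proves the assertions under IE.

*Part 2.* If $g\in AP$, then for any $\delta>0$ and large $k$ the segment $[\sqrt k,k/4]$ contains a $\delta$-almost period of $\mathrm{col}(u_*,g)$. So the stated condition holds.

We now bound $\alpha_k$ from below. Let $\|\Pi\xi\|=1$. By (A.1), $\xi^T\varphi=f_0+f_*+f_r$, where

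$$f_0=(J\xi)^T\varphi_0,\qquad f_*=(\Pi\xi)^T\omega_*,\qquad |f_r|\le\gamma_1\varepsilon .$$

Put $U=\sup_{t\ge0}|f_0|$, so $U\ge\alpha$. The functions $f_0$ lie in a finite-dimensional space of decaying functions. Hence $|f_0|\le\eta_kU$ on $[\sqrt k,\infty)$, where $\eta_k\to0$ does not depend on $\xi$.

For $D,D'\in\mathcal D_k$, the product $DD'$ is the identity plus shifts by at least $\sqrt k$ of total weight at most 8. Put $S=\sup_{[0,k/2]}|DD'\xi^T\varphi|$. Then

$$|DD'f_*|\le S+9\eta_kU+9\gamma_1\varepsilon\quad\text{on }[\sqrt k,k/2]. \tag{A.10}$$

Since $\omega_*$ is a stable convolution of $(u_*,g)$, there are $D''\in\mathcal D_k$ with $\eta_k':=\sup\|D''\omega_*\|\to0$. By commutation, $|D''DD'f_*|\le9\eta_k'$. For large $k$, the shifts in $D''$ move $[0,\sqrt k]$ into $[\sqrt k,k/2]$. So (A.10) gives

$$|DD'f_*|\le2(S+9\eta_kU+9\gamma_1\varepsilon)+9\eta_k'\quad\text{on }[0,\sqrt k].$$

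On the same segment, $|f_0|\le S+|DD'f_*|+9\gamma_1\varepsilon+8\eta_kU$. When $\eta_k<1$, the supremum $U$ is reached there. Hence

$$(1-26\eta_k)U\le3S+27\gamma_1\varepsilon+9\eta_k',$$

and $\liminf\alpha_k\ge\alpha/3-9\gamma_1\varepsilon>\alpha/6$. Finally, $\delta_k(d)\le\gamma\delta_k(g)+3\gamma\varepsilon$. Substitution into (15) gives (16).

*Part 3.* By (7) and (16), it suffices to show that $\delta_k(g)=0$ for large $k$. For periodic $g$, use one lag equal to a multiple of the period.

For multiharmonic $g$, consider the finite-dimensional space spanned by its translates. By Lemma 2, for large $k$ every $f$ in this space satisfies $|f(0)|\le2\max_{[\sqrt k,k/4]}|f|$. The convex hull of the functionals $f\mapsto\pm2f(\tau)$, $\tau\in[\sqrt k,k/4]$, is compact. By the separation theorem it contains $f\mapsto f(0)$. Thus $f(0)=\sum_j\mu_jf(\tau_j)$ with a finite sum and $\sum|\mu_j|\le2$. Applying this to all translates of $g$ gives $Dg\equiv0$. ∎

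**Theorem 3 proof.** Let $\xi$ attain the minimum in (4). Put $\theta'=\theta+a\Pi\xi$, and let $R'$, $Z'$ be the corresponding polynomials. For small $a>0$, the polynomial $R'$ is Hurwitz and $\|\Lambda/R'\|_1\le2\gamma_2$. By (3),

$$R'y_0-Z'u_0=\Lambda(y_0-\theta'^T\omega_0)=-a\Lambda\,\xi^T\varphi_0 .$$

Let $r$ be the zero-state response of $-a\Lambda/R'$ to $\xi^T\varphi_0$. It is continuous, $|r|\le2a\gamma_2\alpha$, and $R'(y_0-r)=Z'u_0$.

Put $y_*'=(Z'/R')*u_*$. Then $y_0-r+y_*'$ is a response to $u$ of an observable realization of $Z'/R'$ from some initial state. The recorded output is

$$y=(y_0-r+y_*')+(y_*-y_*')+r .$$

So the plant $\theta'$ produces it with the disturbance $g+r$, where $g=y_*-y_*'\in AP$. The function $g$ is multiharmonic if $u_*$ is.

If $\alpha=0$, then $r=0$, which proves part 1. If $\alpha>0$, the choice $a=\varepsilon/(2\gamma_2\alpha)$ proves part 2. The restriction of $g+r$ to any finite interval extends to a continuous periodic function bounded by $\sup|g|+\varepsilon$, which proves part 3. ∎
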